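# Distinguishing Eigenstates of Lattice Hamiltonians Just Below Half System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsystem eigenstate thermalization hypothesis (ETH) asserts that eigenstates of nearly equal energy look alike on a fraction $f<1/2$ of the system. From a random-state ansatz, Kudler-Flam, Narovlansky and Ryu obtained a trace distance of at most $e^{-(1/2-f)S}$, where $S$ is the entropy. We prove that near $f=1/2$ no translation-invariant, finite-range spin system reaches this accuracy at finite temperature and finite, nonzero specific heat. In any dimension, and with no assumption on the eigenstates, the mean error of subsystem ETH in volume $V$ is then at least $e^{-\kappa V-o(V)}$. Here $\kappa V\simeq(1-2f)^2S^2/2C$ and $C$ is the heat capacity. For chains and for commuting interactions the bound holds for all $f<1/2$, with $\kappa$ given by a variational formula. The exponent is optimal. An explicit eigenbasis of free spins attains it, and near $f=1/2$ so do random microcanonical states of each of these systems. At finite temperature, random states miss the rate $(1/2-f)S$ for every $0<f<1/2$.

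## 1 Introduction and summary of results

An isolated system looks thermal to the extent that an observer holding part of it cannot identify the microstate. Subsystem ETH [2] makes this quantitative. It asks that the reduced density matrix of an eigenstate on a region $A$ be exponentially close to a smooth function $\rho_{\rm univ}(E)$ of the energy. The exponent matters because it limits how few copies of the state the observer can get by with. For a black hole, it measures how well the microstate is hidden.

Ref. [1] evaluated this exponent for the chaotic eigenstate ansatz of Refs. [3–5]. For a region of volume fraction $f<1/2$, its Section 6.1 gives the trace distance and Petz Rényi relative entropy as

$$\overline{T}\le \tfrac{1}{\sqrt2}\,e^{-(1/2-f)S},\qquad \overline{D_\alpha}\simeq\alpha\,e^{-(1-2f)S}.\tag{1.1}$$

We ask for the best accuracy that any local Hamiltonian allows. Near $f=1/2$, it turns out to be far worse than (1.1).

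The obstruction is a rare fluctuation that gives $A$ more entropy than its complement $B$. In that energy sector the reduced density matrix of a pure state is rank deficient, and its support identifies the state. Let $s$ be the entropy density and $u$ the energy density. The probability of such a fluctuation is $e^{-\kappa V}$, where

$$\kappa=s(u)-\sup\big\{fs(a)+(1-f)s(b)\ :\ fa+(1-f)b=u,\ \ fs(a)>(1-f)s(b)\big\}.\tag{1.2}$$

We set $\kappa=\infty$ if the set is empty.

The rank deficiency is not our observation. Murthy and Srednicki [5] found it within the chaotic ansatz and deduced a $\sqrt V$ correction to the entanglement entropy. Telles de Miranda and Micklitz [6] wrote the trace distance of random states with an additive charge as a sum over sectors that includes it. Both works start from random amplitudes. Other work constrains thermalization at finite $f$ [7], bounds the entanglement of mid-spectrum eigenstates [8], or resolves trace distances by symmetry sector [9]. We know of no earlier sharp lower bound on the exponential error of subsystem ETH for the actual eigenstates of interacting systems.

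There are two difficulties in proving one. The interaction across the cut mixes the sectors, and could fill in the missing rank. Also, $\rho_{\rm univ}(E)$ varies across an energy window by much more than the error we want to detect.

In Section 2, we set up the problem for translation-invariant, finite-range spin systems and state two estimates on the microcanonical ensemble.

In Section 3, we prove the lower bound. For any smooth $\rho_{\rm univ}$, the average over eigenstates obeys

$$\overline{\big|\rho_A(\psi_i)-\rho_{\rm univ}(E_i)\big|_1}\ \ge\ e^{-\kappa V-o(V)}.\tag{1.3}$$

For chains and for commuting interactions this holds for all $f<1/2$. In any dimension, it holds for $f$ near $1/2$ whenever the temperature is finite and the specific heat $c=C/V$ is finite, nonzero and continuous. In that case

$$\kappa=\frac{s(u)^2}{2c}\,(1-2f)^2\,\big(1+o(1)\big),\qquad f\to\tfrac12 .\tag{1.4}$$

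The exponent thus closes quadratically, whereas those in (1.1) close linearly. We also bound the infidelity between eigenstates with exponentially close energies.

In Section 4, we treat random states in the energy window. At finite temperature they violate (1.1) for every $0<f<1/2$. Under the conditions of (1.4), their exponent is exactly $\kappa$ for $f$ near $1/2$.

In Section 5, we construct an eigenbasis of free spins that saturates (1.3) for all but one value of $f$. The two estimates of Section 2 are proved in the appendices.

## 2 Distinguishability measures and energy sectors

### 2.1 Review of distinguishability measures

We use the trace distance $T=\frac12|\rho-\sigma|_1$, the Uhlmann fidelity $F=|\sqrt\rho\sqrt\sigma|_1^2$, and the Petz and sandwiched Rényi relative entropies $D_\alpha$ and $\tilde D_\alpha$. Their standard properties are collected in Section 2 of Ref. [1]. In particular,

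$$T\ge1-\sqrt F,\qquad D_\alpha\ge\tilde D_\alpha\ge2\big(1-\sqrt F\big)\quad(\alpha\ge\tfrac12).$$

With $n$ copies, the optimal sum of the two error probabilities is at most $F^{n/2}$. A lower bound on $1-\sqrt F$ therefore controls all of these quantities.

Suppose a projector has probability $x$ in $\rho$ and at most $y$ in $\sigma$. Data processing gives

$$1-\sqrt F\ge\frac x4-\frac y2,\qquad \tilde D_\alpha(\rho\|\sigma)\ge\frac{\alpha}{\alpha-1}\log x-\log y\quad(\alpha>1).\tag{2.1}$$

For the first inequality, note that outcome probabilities $x$ and $y'\le y$ give $1-\sqrt F\ge\frac12(\sqrt x-\sqrt{y'})^2$, and that $x\le2(\sqrt x-\sqrt{y'})^2+2y'$.

### 2.2 Local Hamiltonians

Place finite-dimensional spins on a cube of $V$ sites in $\mathbb Z^\nu$. Let $H=\sum_xh_x$ be the sum of those translates of a fixed, finitely supported Hermitian operator $h$ that fit in the cube. We take $V\to\infty$ with $|A|/V\to f\in(0,\frac12)$ and with $o(V)$ lattice bonds joining $A$ to $B$. Then

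$$H=H_A+H_B+W,$$

where $W$ contains $o(V)$ terms.

**Thermodynamics.** There is a function $p$ such that $\log{\rm Tr}_X\,e^{-\beta H_X}=|X|\,p(\beta)+o(V)$ for $X=A$, $B$ or the whole system. We assume throughout that $p$ is strictly convex, which excludes only trivial interactions [10]. On the open interval $(u_-,u_+)$ between the extreme energy densities, define

$$s(a)=\min_\beta\,[\beta a+p(\beta)].$$

This function is positive and concave. The minimizer is $\beta(a)=s'(a)$, which is continuous and takes every real value.

Fix $u\in(u_-,u_+)$ and write $S=Vs(u)$. We call $u$ *regular* if $\beta(u)\ne0$, $s$ is $C^2$ near $u$, and $s''(u)<0$. The specific heat is then $c=-\beta(u)^2/s''(u)$.

The *window* is the spectral subspace $|H-uV|\le\Delta$, where $\Delta/\sqrt V\to\infty$ and $\Delta/V\to0$. We write $P$ for its projector, $K$ for its dimension, and $\omega=P/K$.

**Splits.** A *split* is a pair of energy densities $a,b\in(u_-,u_+)$ with $fa+(1-f)b=u$. We label it by $a$ and set

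$$s_A=fs(a),\quad s_B=(1-f)s(b),\quad I=s(u)-s_A-s_B,\quad g=s_A-s_B,\quad \mu=\beta(b)-\beta(a).$$

The function $I(a)$ is convex and nonnegative, and $I(u)=0$. In this notation $\kappa=\inf\{I:g>0\}$.

**Admissibility.** Let $G=\mu_AH_A+\mu_BH_B$. Define $\lambda$ as the supremum of those $m$ for which $\|e^Gh_xe^{-G}\|$ is bounded uniformly in $V$, $x$ and $|\mu_A|,|\mu_B|\le m$. A split is *admissible* if $|\mu|<\lambda$.

Suppose each term overlaps at most $z$ terms, itself included. The $n$-fold commutator of $G$ with $h_x$ then has at most $z^nn!$ nonzero terms, each of norm at most $\|h\|(2m\|h\|)^n$. Hence $\lambda\ge1/(2z\|h\|)$, and all splits near $u$ are admissible at any temperature.

In two cases $\lambda=\infty$, so that every split is admissible. If the terms commute, only $z$ of them act on $h_x$. For chains, we use Araki's theorem [11, 12]: under bounded finite-range interactions in one dimension, a local operator evolved for any fixed complex time has norm bounded independently of the length of the chain.

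### 2.3 Two estimates on the microcanonical ensemble

Fix a split and $\eta\in(0,1)$. Put $\tilde H_A=H_A-faV$ and $\tilde H_B=H_B-(1-f)bV$. Let $Q_A$ project onto $|\tilde H_A|\le\eta V$, and let $Q_B$ project onto the wider range $|\tilde H_B|\le\sqrt\eta\,V$. The inequality $Q_A\le e^{-\beta(a)\tilde H_A+|\beta(a)|\eta V}$ and its analogue for $B$ give

$${\rm Tr}\,Q_A\le e^{V(s_A+|\beta(a)|\eta)+o(V)},\qquad {\rm Tr}\,Q_B\le e^{V(s_B+|\beta(b)|\sqrt\eta)+o(V)}.\tag{2.2}$$

The first estimate says that the window fills this sector, and that removing a small subspace of $A$ makes little difference.

**Lemma A.** *Let $\delta>0$. For large $V$, every projector $\Pi\le Q_A$ of rank at most $e^{V(s_A-\delta)}$ satisfies*

$${\rm Tr}\big[P\,\big((Q_A-\Pi)\otimes Q_B\big)\big]\ge e^{V(s_A+s_B-\delta)}.$$

Taking $a=u$ and $\Pi=0$ bounds $K$ from below, and the argument for (2.2) bounds it from above. Thus $K=e^{S+o(V)}$.

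The second estimate controls the mixing of sectors by $W$.

**Lemma B.** *If $|\mu|+|t|<\lambda$, then*

$${\rm Tr}\big[\omega\,e^{(\mu+t)\tilde H_A+t\tilde H_B}\big]\le e^{-VI+o(V)}.$$

Let $0<t<\lambda-|\mu|$. On the range of $Q_A\otimes(1-Q_B)$, the sum of the two operators $e^{(\mu\pm t)\tilde H_A\pm t\tilde H_B}$ is at least $e^{\zeta V}$, where $\zeta:=t\sqrt\eta-(|\mu|+t)\eta$. Therefore

$${\rm Tr}\big[\omega\,\big(Q_A\otimes(1-Q_B)\big)\big]\le e^{-V(I+\zeta)+o(V)}.\tag{2.3}$$

For small $\eta$ we have $\zeta>0$. The weight that leaks out of the sector is then exponentially smaller than the weight of the sector itself.

Both proofs also apply if $W$ is deleted from $H$. Our results on random states therefore cover the ansatz used in Ref. [1].

## 3 Distinguishing eigenstates

Let $\{\psi_i\}$ be any orthonormal basis of the window, for instance an eigenbasis, and let $\rho_i$ be the reduced states on $A$. An overline denotes the average over $i$, so $\overline{\rho_i}=\omega_A$.

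### 3.1 A measurement in a rare sector

Fix an admissible split and a number $\gamma$ with $0\le\gamma<g$. Choose $\eta$ so small that $\zeta>0$ and $|\beta(b)|\sqrt\eta<(g-\gamma)/2$. Let $0<\delta<\min\{\zeta,(g-\gamma)/2\}$.

Let $\Pi_i\le Q_A$ project onto the support on $A$ of the vector $(Q_A\otimes Q_B)\psi_i$. By the Schmidt decomposition, its rank is at most ${\rm Tr}\,Q_B$. The operator $Q_A\rho_iQ_A$ is the sum of the reduced matrices of this vector and of $(Q_A\otimes(1-Q_B))\psi_i$. Let $y_i$ be the squared norm of the latter. By (2.3),

$${\rm Tr}\big[(Q_A-\Pi_i)\rho_i\big]\le y_i,\qquad \overline{y_i}\le e^{-V(I+\zeta)+o(V)}.\tag{3.1}$$

Now let $\Pi$ project onto the span of at most $e^{\gamma V}$ of these supports. By (2.2), its rank is at most $e^{V(s_A-\delta)}$ for large $V$. Lemma A then gives, uniformly in the choice of supports,

$$\overline{{\rm Tr}\big[(Q_A-\Pi)\rho_i\big]}\ge e^{-V(I+\delta)-o(V)}.\tag{3.2}$$

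Within this sector, each state is nearly confined to a small subspace, but no small collection of these subspaces holds the ensemble. Both lower bounds come from this conflict.

### 3.2 Fidelity and relative entropies

We compare only states in the same *class*. The classes can be exponentially narrow energy intervals, refined by any other quantum numbers.

**Theorem 1.** *Take an admissible split and $0\le\gamma<g$. Partition the basis into at most $e^{\gamma V}$ classes. Draw $i$ uniformly, then draw $j$ uniformly from the class of $i$. Then*

$$\overline{1-\sqrt{F(\rho_i\|\rho_j)}}\ \ge\ e^{-VI-o(V)}.$$

*If $\lambda=\infty$, there are also pairs within a class for which $\tilde D_\alpha(\rho_i\|\rho_j)/V\to\infty$ for every $\alpha>1$.*

*Proof.* Set $x_{ij}={\rm Tr}[(Q_A-\Pi_j)\rho_i]$. We can generate $(i,j)$ by first drawing a uniform representative from every class, then drawing $i$, and letting $j$ be the representative of its class. Let $\Pi$ project onto the span of the supports of all representatives. Then $x_{ij}\ge{\rm Tr}[(Q_A-\Pi)\rho_i]$, so (3.2) is a lower bound on $\overline{x_{ij}}$.

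The index $j$ is itself uniform. By (2.1) and (3.1), the mean of $1-\sqrt F$ is at least $\overline{x_{ij}}/4-\overline{y_j}/2$. The second term is negligible because $\delta<\zeta$. Since $\delta$ is arbitrarily small, the first claim follows.

If $\lambda=\infty$, we may increase $t$ in (2.3) at fixed $\eta$, which makes $\zeta$ arbitrarily large. Hence $\max_jy_j\le K\,\overline{y_j}$ decays faster than any exponential in $V$. Apply the second inequality of (2.1) to a pair that maximizes $x_{ij}$. ∎

In particular, some pair within a class can be discriminated with $e^{VI+o(V)}$ copies. The last statement shows that, in chains with $\kappa<\infty$, the mean Rényi relative entropies with $\alpha>1$ are not small at all.

### 3.3 Distance to a universal density matrix

We call a Hermitian operator-valued function $\rho_{\rm univ}(E)$ *smooth* if $|\partial_E^k\rho_{\rm univ}|_1\le e^{o(V)}$ on the window for each fixed $k\ge1$. We prove a statement that does not refer to the energy, and then specialize.

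**Theorem 2.** *Take an admissible split with $g>0$. If Hermitian operators $\sigma_i$ on $A$ span a real vector space of dimension $m\le e^{o(V)}$, then*

$$\overline{|\rho_i-\sigma_i|_1}\ \ge\ e^{-VI-o(V)}.$$

*For an eigenbasis, the same bound holds with $\sigma_i=\rho_{\rm univ}(E_i)$ for any smooth $\rho_{\rm univ}$.*

*Proof.* We use a weighted form of Auerbach's maximal-determinant argument. Let $\epsilon_i=|\rho_i-\sigma_i|_1$ and $w_i=\epsilon_i+y_i+e^{-V^2}$. Among the vectors $\sigma_i/w_i$, choose $m$ whose determinant has the largest modulus, and call their index set $J$. Cramer's rule gives, for every $i$,

$$\frac{\sigma_i}{w_i}=\sum_{j\in J}c_{ij}\frac{\sigma_j}{w_j},\qquad|c_{ij}|\le1.$$

Let $\Pi$ project onto the span of the supports $\Pi_j$ with $j\in J$. For such $j$, (3.1) gives $|{\rm Tr}[(Q_A-\Pi)\sigma_j]|\le\epsilon_j+y_j\le w_j$. It follows that for every $i$,

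$${\rm Tr}\big[(Q_A-\Pi)\rho_i\big]\le\epsilon_i+m\,w_i.$$

Average over $i$ and use (3.2) with $\gamma=g/2$:

$$e^{-V(I+\delta)-o(V)}\le(m+1)\,\overline{\epsilon_i}+m\big(\overline{y_i}+e^{-V^2}\big).$$

The last term is negligible by (3.1), and $\delta$ is arbitrarily small. This proves the first claim.

For the second, let $k\le V$ tend to infinity so slowly that $|\partial_E^k\rho_{\rm univ}|_1\le e^V$. Cut the window into intervals of length $e^{-(I+2)V/k}$. On each interval, replace $\rho_{\rm univ}$ by its Taylor polynomial of degree $k-1$. The error is at most $e^{-(I+1)V}$. There are $e^{o(V)}$ Taylor coefficients in total, so the first claim applies. ∎

If $\lambda=\infty$, optimizing over splits gives (1.3). No information about level spacings was needed.

### 3.4 Approaching half the system

**Corollary 3.** *Let $u$ be regular, in any dimension. Then (1.3) holds for all $f$ sufficiently close to $1/2$, and $\kappa$ obeys (1.4).*

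*Proof.* Write $\epsilon=1-2f$, $a=u+x$ and $\beta=\beta(u)$. As $x\to0$, uniformly in $f\in[\frac14,\frac12]$,

$$g=-\epsilon\,s(u)+2f\beta x+O(x^2),\qquad I=\frac{f\beta^2x^2}{2(1-f)c}\,\big(1+o(1)\big).\tag{3.3}$$

On a fixed small neighborhood of $u$, the derivative $g'=f[\beta(a)+\beta(b)]$ does not vanish. For small $\epsilon$, $g$ has a unique zero $a_*$ there, with $a_*-u\sim\epsilon s(u)/\beta$.

Within the neighborhood, $g>0$ exactly on the side of $a_*$ away from $u$, where $I\ge I(a_*)$. Outside it, convexity keeps $I$ bounded away from zero. Hence $\kappa=I(a_*)$ for small $\epsilon$, and (3.3) gives (1.4). Splits near $a_*$ are admissible, so Theorem 2 gives (1.3). ∎

As a consistency check, $\kappa V\simeq\epsilon^2S^2/2C$ is also the Gaussian decay rate of the entropy correction in Ref. [5].

We can compare with (1.1) without introducing $\rho_{\rm univ}$. In Theorem 1, take the classes to be energy intervals of length $e^{-\epsilon S}$, and choose a split with $g$ just above $\epsilon s(u)$. By (3.3), it has $I=(4+o(1))\kappa$ as $\epsilon\to0$. Thus eigenstates in the same interval, whose energies agree to within $e^{-(1-2f)S}$, have mean infidelity and trace distance at least $e^{-O(\epsilon^2)V}$. This exceeds both expressions in (1.1) by an exponential factor when $\epsilon$ is small. By the triangle inequality, a lower bound of the same form holds if $\rho_{\rm univ}$ is merely Lipschitz, with constant $e^{o(V)}$.

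Latent heat makes the failure stronger. Suppose that $s$ is affine near $u$, with nonzero slope. A fixed small $x$ with the sign of $\beta$ then has $I=\mu=0$, and it has $g>0$ once $f$ is close to $1/2$. By Theorem 2, the error of subsystem ETH is not exponentially small on a whole interval of fractions below $1/2$.

## 4 Distinguishing random states

Let $\rho_A$ and $\sigma_A$ now come from independent Haar random states in the window. An overline denotes the ensemble average. Define

$$\kappa_r=\min_a\,\max\{I,\ I-g/2\}.\tag{4.1}$$

Clearly $\kappa_r\le\kappa$. For $\theta\in[0,\frac12]$, the function $I-\theta g$ is convex, with derivative

$$(I-\theta g)'=-f\big[(1+\theta)\beta(a)-(1-\theta)\beta(b)\big].\tag{4.2}$$

This runs from $-\infty$ to $+\infty$ across the interval of splits, so the minimum in (4.1) is attained.

**Theorem 4.** *In any dimension, $\overline{T(\rho_A\|\sigma_A)}\ge e^{-\kappa_rV-o(V)}$. If a minimizer of (4.1) is admissible, then $\overline{T(\rho_A\|\sigma_A)}=e^{-\kappa_rV+o(V)}$. Moreover:*

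1. *If $\beta(u)\neq0$, then $\kappa_r<(\frac12-f)s(u)$ for every $f\in(0,\frac12)$. If $\beta(u)=0$, equality holds.*
2. *If $u$ is regular and $f$ is sufficiently close to $1/2$, the minimizer is admissible and $\kappa_r=\kappa$.*

We begin with the two numbered statements. At $a=u$ we have $g<0$, so the function minimized in (4.1) is locally $I-g/2$. Its value there is $(\frac12-f)s(u)$ and its slope is $-f\beta(u)$. With convexity, this proves statement 1.

For regular $u$, a minimizer has $I\le(\frac12-f)s(u)$, so it tends to $u$ as $f\to\frac12$. It cannot have $g<0$, because $I-g/2$ has no stationary point near $u$. It cannot have $g>0$, because the only stationary point of $I$ is $u$. It is therefore $a_*$, which proves statement 2.

For the bounds, Jensen's inequality and the triangle inequality place $\overline T$ between $\frac12\overline{|\rho_A-\omega_A|_1}$ and $\overline{|\rho_A-\omega_A|_1}$. Let $\chi$ be a complex Gaussian vector with covariance $\omega$, and set

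$$Y={\rm Tr}_B|\chi\rangle\langle\chi|-\omega_A.$$

The direction of $\chi$ is Haar random, and $\langle\chi|\chi\rangle$ has mean $1$ and variance $1/K$. Hence $\overline{|Y|_1}$ differs from $\overline{|\rho_A-\omega_A|_1}$ by at most $K^{-1/2}$. This is negligible because $\kappa_r<s(u)/2$. We estimate $\overline{|Y|_1}$ using Wick's rule,

$$\overline{\langle\chi|O|\chi\rangle\langle\chi|O'|\chi\rangle}-{\rm Tr}[\omega O]\,{\rm Tr}[\omega O']={\rm Tr}[\omega O\omega O'].\tag{4.3}$$

### 4.1 Lower bound

Take any split and $\delta>0$. Put $d_A=e^{V(s_A+\delta)}$ and $d_B=e^{V(s_B+\delta)}$. By (2.2), these exceed the ranks of $Q_A$ and $Q_B$ if $\eta$ is small. We test $Y$ against

$$Z={\rm Tr}_B\big[(Q_A\otimes Q_B)\,(|\chi\rangle\langle\chi|-\omega)\,(Q_A\otimes Q_B)\big].$$

Let $\Omega={\rm Tr}_A[Q_A\omega Q_A]$. Sum (4.3) with $O=|n\rangle\langle m|\otimes1$ and $O'=|m\rangle\langle n|\otimes Q_B$, where $m,n$ run over a basis of the range of $Q_A$. Cauchy–Schwarz and Lemma A give

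$$\overline{{\rm Tr}[YZ]}={\rm Tr}[\Omega^2Q_B]\ge\frac{({\rm Tr}[\Omega Q_B])^2}{d_B}\ge\frac{d_A^2d_B}{K^2}\,e^{-6\delta V}.\tag{4.4}$$

Next we bound $\|Z\|$. For a unit vector $v$ in the range of $Q_A$, the vector $(\langle v|\otimes Q_B)\chi$ is Gaussian, with covariance at most $1/K$. Thus $\langle v|Z|v\rangle$ is a centered sum of at most $d_B$ independent exponential variables, each of mean at most $1/K$. By Bernstein's inequality [13], its modulus exceeds $C_1(\sqrt{d_Br}+r)/K$ with probability at most $2e^{-r}$, where $C_1$ is an absolute constant.

The unit sphere has a $\frac14$-net of at most $81^{d_A}$ points, and $\|Z\|$ is at most twice the maximum of $|\langle v|Z|v\rangle|$ over this net. Taking $r=6d_A$, we find that outside an event of probability $2e^{-d_A}$,

$$\|Z\|\le\Lambda:=12C_1\big(\sqrt{d_Ad_B}+d_A\big)/K.$$

Both $|Y|_1$ and $\|Z\|$ are at most $1+\langle\chi|\chi\rangle$, which has bounded fourth moment. Hence $\overline{{\rm Tr}[YZ]}\le\Lambda\,\overline{|Y|_1}+O(e^{-d_A/2})$, and the last term is doubly exponentially small. Comparing with (4.4),

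$$\overline{|Y|_1}\ge\frac{d_Ad_B}{K}\min\Big\{1,\sqrt{d_A/d_B}\Big\}\,e^{-6\delta V-O(1)}=e^{-V(\max\{I,\,I-g/2\}+4\delta)-o(V)}.$$

Optimizing over the split and sending $\delta\to0$ proves the lower bound. Admissibility was not used.

### 4.2 Upper bound

Take an admissible minimizer of (4.1). At a minimum of the larger of two differentiable convex functions, some convex combination of the active functions is stationary. So there is $\theta\in[0,\frac12]$ with

$$I-\theta g=\kappa_r,\qquad(1+\theta)\beta(a)=(1-\theta)\beta(b).\tag{4.5}$$

Let $\Theta_k$ be the spectral projector of $\tilde H_A$ on $[k,k+1)$ for $k\in\mathbb Z$. Only $O(V)$ of these are nonzero. Put $n_k={\rm Tr}\,\Theta_k$, $w_k={\rm Tr}[\omega_A\Theta_k]$ and $v_k=n_k^2/K$. Lemma B at $t=0$ and the argument for (2.2) give, uniformly in $k$,

$$w_k\le e^{-VI-\mu k+o(V)},\qquad v_k\le e^{V(g-I)+2\beta(a)k+o(V)}.$$

By (4.5), the dependence on $k$ cancels in the combination

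$$w_k^{1-\theta}v_k^{\theta}\le e^{-\kappa_rV+o(V)}.\tag{4.6}$$

We bound $M_{kl}=\overline{|\Theta_kY\Theta_l|_1}$ in two ways. For positive $\rho$ we have $|\Theta_k\rho\,\Theta_l|_1^2\le{\rm Tr}[\Theta_k\rho]\,{\rm Tr}[\Theta_l\rho]$, so $M_{kl}\le2\sqrt{w_kw_l}$.

The second bound is the canonical typicality estimate of Ref. [14], applied to one block. The operator $\Omega_k={\rm Tr}_A[\Theta_k\omega\Theta_k]$ is at most $n_k/K$. By (4.3),

$$\overline{|\Theta_kY\Theta_l|_2^2}={\rm Tr}[\Omega_k\Omega_l]\le n_kw_l/K.$$

The block has rank at most $n_k$, so $M_{kl}\le\sqrt{v_kw_l}$. By symmetry, $M_{kl}\le\sqrt{v_lw_k}$ as well. The geometric mean of the three bounds, with weights $1-2\theta$, $\theta$ and $\theta$, gives

$$M_{kl}\le2\big(w_k^{1-\theta}v_k^\theta\big)^{1/2}\big(w_l^{1-\theta}v_l^\theta\big)^{1/2}.$$

Summing over the $O(V^2)$ blocks and using (4.6) completes the proof of Theorem 4. ∎

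### 4.3 Comparison with the saddle point calculation

Ref. [1] obtains (1.1) by expanding its energy integral around the saddle of the normalization, $a=u$. However, the distinguishability is the difference between that integral and the normalization. Near $a=u$, the integrand of this difference is proportional to $e^{2Vs_A}$, which is stationary there only at infinite temperature. This explains statement 1. The off-diagonal calculation in Ref. [1] does use a shifted saddle, which is (4.5) at $\theta=\frac12$.

The proof of Theorem 1 with a single class uses only that the two states are independent with mean $\omega$. It therefore applies to random states. Under the conditions of statement 2, both $\overline T$ and $\overline{1-\sqrt F}$ equal $e^{-\kappa V+o(V)}$. The square-root relation between the two rates in (1.1) is lost.

## 5 An optimal eigenbasis

Random states are not eigenstates, and away from $f=1/2$ they need not reach $\kappa$. We now show that the exact eigenstates of a local Hamiltonian can reach it. Ref. [15] used the freedom of basis in a degenerate eigenspace to optimize ETH for one observable. We use it for all observables in $A$ at once.

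**Theorem 5.** *Let $H=\sum_x|1\rangle\langle1|_x$ on qubits, with $0<u<\frac12$. For a given region $A$, there is an eigenbasis such that any two of its states in the window with the same energy satisfy*

$$T(\rho_i\|\rho_j)\le e^{-\kappa V+o(V)}\quad\text{if }u<f<\tfrac12,\qquad\quad \rho_i=\rho_j\ \text{ for large }V\quad\text{if }f<u.$$

*The same holds with $\rho_j$ replaced by the reduction to $A$ of the maximally mixed state on that eigenspace.*

*Proof.* The eigenspace of energy $N$ is a direct sum of tensor products, with dimensions $d_k=\binom{|A|}{k}$ and $d'_k=\binom{|B|}{N-k}$. We keep those $k$ for which both are nonzero. Its dimension is $K_N=\sum_kd_kd'_k$. Choose product bases $|k,m,n\rangle$ with $0\le m<d_k$ and $0\le n<d'_k$, and number them by

$$\iota(k,m,n)=\sum_{l<k}d_ld'_l+m\,d'_k+n.$$

For $0\le j<K_N$, define

$$|\psi_j\rangle=\frac1{\sqrt{K_N}}\sum_{k,m,n}\exp\Big[2\pi i\Big(\frac{j\,\iota(k,m,n)}{K_N}+\frac{mn}{d'_k}\Big)\Big]\,|k,m,n\rangle.$$

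This is the Fourier basis multiplied by fixed phases, so it is orthonormal. Each reduced state is block diagonal in $k$, with entries

$$\langle k,m|\rho_j|k,m'\rangle=\frac{e^{2\pi ij(m-m')d'_k/K_N}}{K_N}\sum_{n=0}^{d'_k-1}e^{2\pi i(m-m')n/d'_k}.$$

If $d_k\le d'_k$, this equals $\delta_{mm'}d'_k/K_N$, which is the microcanonical value. Every block has trace $d_kd'_k/K_N$. The trace distances in the theorem are therefore at most

$$\sum_{k:\ d_k>d'_k}\frac{d_kd'_k}{K_N}.\tag{5.1}$$

Here $s$ is the binary entropy, and $I$ and $g$ extend continuously to the closed interval of splits. By Stirling's formula, any sequence of terms in (5.1) with $k/|A|\to a$ has $g(a)\ge0$ and size $e^{-VI(a)+o(V)}$.

The derivative $g'=f\log\frac{(1-a)(1-b)}{ab}$ has the sign of $1-a-b$, and $a+b$ increases with $a$. If $f<u$, then $a$ ranges over $[0,1]$ and $g$ is largest where $a+b=1$. There $g=(2f-1)s(a)<0$, so the sum (5.1) is empty for large $V$.

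If $f>u$, then $a$ ranges over $[0,u/f]$ and $a+b<1$ throughout. So $g$ increases strictly, ending at $fs(u/f)>0$. The minimum of $I$ on $\{g\ge0\}$ is then $\kappa$. Since (5.1) has $O(V)$ terms, the claim follows. ∎

This Hamiltonian has $\lambda=\infty$ and only $V+1$ energy levels. The levels are integers, so their microcanonical reductions can be interpolated by a smooth $\rho_{\rm univ}$. The basis therefore saturates (1.3), and also Theorem 1 with the energy levels as classes.

## 6 Discussion

The exponents $\kappa$ and $\kappa_r$ behave like the sphere-packing and random-coding exponents of a noisy channel [16]. The first limits every choice of states, the second describes a random choice, and the two agree near the threshold. At regular energies both are positive for $f<1/2$, which is consistent with the threshold found in Ref. [1]. It is the rate that changes.

Our theorems concern lattice systems and do not cover holographic theories. To illustrate the size of the effect, one can formally insert the Cardy form $s(a)\propto\sqrt a$ into (1.2) and (4.1). This gives

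$$\frac{\kappa}{s(u)}=1-2\sqrt{f(1-f)},\qquad\frac{\kappa_r}{s(u)}=\begin{cases}1-\frac12\sqrt{1+8f},&f\le\frac14,\\[2pt]1-2\sqrt{f(1-f)},&f\ge\frac14.\end{cases}$$

At $f=0.4$, an observer would need about $e^{0.02S}$ copies, compared with $e^{0.2S}$ from (1.1). A gravitational derivation would be of interest.

Several questions remain on the lattice. For noncommuting interactions in two or more dimensions, we have not removed the admissibility condition, which matters when $f$ is far from $1/2$. Our lower bounds concern the mean over eigenstates, and hence the worst case, but not necessarily a typical eigenstate. Finally, the eigenstates of a nondegenerate chaotic Hamiltonian may well attain $\kappa_r$. Showing this would require a proof of subsystem ETH itself.

## A Counting states in a sector

Here we prove Lemma A, using a trial state that is a product over small cubes.

Tile the lattice by cubes of a fixed side $\ell$. All but $o(V)$ sites lie in cubes contained entirely in $A$ or entirely in $B$. Let $p_\ell(\beta)$ be the log partition function per site of one isolated cube. Deleting the terms between cubes shows that $|p_\ell(\beta)-p(\beta)|=O(|\beta|/\ell)$.

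For $e$ in a compact subset of $(u_-,u_+)$, the function $\beta e+p(\beta)$ grows at least linearly in $|\beta|$. For large $\ell$, the minimizer of $\beta e+p_\ell(\beta)$ therefore exists and is bounded uniformly in $\ell$ and $e$. The cube's Gibbs state $\tau_e$ at this minimizer has energy density $e$ and entropy density $s(e)+O(1/\ell)$. It depends continuously on $e$.

Let $\tau=\tau_A\otimes\tau_B$ consist of $\tau_a$ on the cubes in $A$, $\tau_{b'}$ on the cubes in $B$, and the maximally mixed state on the remaining sites. Then

$${\rm Tr}[\tau H]/V=fa+(1-f)b'+O(1/\ell)+o(1).$$

By continuity, for large $V$ we can choose $b'=b+O(1/\ell)$ so that ${\rm Tr}[\tau H]=uV$ exactly. Now fix $\ell$ so large that the means of $\tilde H_A/V$ and $\tilde H_B/V$ are at most $\eta/2$ in modulus, and the entropies of $\tau_A$ and $\tau_B$ are at least $V(s_A-\delta/4)$ and $V(s_B-\delta/4)$.

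Each of $H$, $H_A$, $H_B$, $\log\tau_A$ and $\log\tau_B$ is a sum of $O(V)$ bounded terms. In the state $\tau$, each term is correlated with only boundedly many others, so all five variances are $O(V)$. By Chebyshev's inequality and $\Delta/\sqrt V\to\infty$, the projectors $P$, $Q_A$ and $Q_B$ have probability $1-o(1)$.

Remove from $\tau_A$ its eigenvalues above $e^{-V(s_A-\delta/3)}$, and from $\tau_B$ those above $e^{-V(s_B-\delta/3)}$. The resulting product $\tau'\le\tau$ has trace $1-o(1)$, again by Chebyshev's inequality. The rank assumption gives ${\rm Tr}[\tau'\Pi]\le e^{-2\delta V/3}$.

Let $X=(Q_A-\Pi)\otimes Q_B$. Since $1-X\le(1-Q_A)+\Pi+(1-Q_B)$, we have ${\rm Tr}[\tau'X]=1-o(1)$, uniformly in $\Pi$. Hence

$$\big|XP\sqrt{\tau'}\big|_2\ge\big|X\sqrt{\tau'}\big|_2-\big|(1-P)\sqrt{\tau'}\big|_2=1-o(1).$$

The square of the left side is at most $\|\tau'\|\,{\rm Tr}[PX]$, and $\|\tau'\|\le e^{-V(s_A+s_B-2\delta/3)}$. The lemma follows. ∎

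## B Removing the interaction across the cut

Here we prove Lemma B. Treating boundary terms by imaginary-time perturbation theory goes back to Ref. [11], and related comparisons are used for quantum large deviations in Ref. [17]. We conjugate $W$ only by the tilt $G$, and never by $\beta H$. This is why the temperature is unrestricted.

Put $H_0=H_A+H_B$, $G=(\mu+t)H_A+tH_B$ and $\beta=\beta(b)+t$. Then

$$N:=G-\beta H_0=-\beta(a)H_A-\beta(b)H_B.$$

Since $G$ commutes with $H_0$, the operator $U(x)=e^{xG}e^{-x\beta H}$ satisfies

$$U'(x)=\big[N-\beta W(x)\big]U(x),\qquad W(x)=e^{xG}We^{-xG}.$$

The definition of $\lambda$ gives $w:=\sup_{0\le x\le1}\|W(x)\|=o(V)$. The Dyson series is

$$U(1)=\sum_{n\ge0}(-\beta)^n\int_{1>x_1>\dots>x_n>0}d^nx\ \,e^{(1-x_1)N}W(x_1)\,e^{(x_1-x_2)N}\cdots W(x_n)\,e^{x_nN}.$$

The coefficients of $N$ in each product are positive and sum to one. By Hölder's inequality for Schatten norms, each integrand has trace norm at most $w^n\,{\rm Tr}\,e^N$. Therefore

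$${\rm Tr}\big[e^Ge^{-\beta H}\big]\le e^{|\beta|w}\,{\rm Tr}\,e^N=e^{V[fp(\beta(a))+(1-f)p(\beta(b))]+o(V)}.$$

Now use $P\le e^{\beta(uV-H)+|\beta|\Delta}$, and replace $H_A,H_B$ in $G$ by $\tilde H_A,\tilde H_B$. Since $u=fa+(1-f)b$, the exponent per unit volume becomes

$$f\big[\beta(a)a+p(\beta(a))\big]+(1-f)\big[\beta(b)b+p(\beta(b))\big]=s_A+s_B.$$

Dividing by $K=e^{S+o(V)}$ proves the lemma. ∎
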